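\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathsf{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A note on the full lower tail of the empirical covariance of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the distribution function of the smallest eigenvalue of the empirical covariance of an arbitrary Gaussian process in $\R^d$, at every level and for every trajectory length $T\ge d$. The bound is explicit and contains no condition number. Passing from one direction to all directions costs a binomial coefficient and exactly $d-1$ temporal modes, and neither this number nor the resulting small-ball exponent can be improved. The proof rests on Crofton's formula and B\'ezout's theorem, and also leads to the optimal rate for small relative deviations. As an example, we show that least squares identification of a vector autoregression with $d$ regressors, stable or not, has finite mean squared error as soon as $T\ge d+2$.
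\end{abstract}

\section{Introduction}
Let $X_0,\dots,X_{T-1}$ be jointly Gaussian vectors in $\R^d$. This note bounds the probability that the empirical covariance
\begin{equation}
\widehat\Sigma_X\triangleq \frac1T S,\qquad S\triangleq\sum_{t=0}^{T-1}X_tX_t^\T,
\end{equation}
has a small eigenvalue. For causal processes, Ziemann \cite[Theorem 3.2]{Zie22} showed that $\lmin(\widehat\Sigma_X)$ exceeds one eighth of the smallest eigenvalue of a decoupled covariance, except with probability $C_{\mathsf{sys}}^d\exp(-c\psi_kT)$. Here $\psi_kT$ is an effective sample size and $C_{\mathsf{sys}}$ grows with a condition number of the process. Such a bound concerns one level only, and it is silent until the effective sample size reaches $d\log C_{\mathsf{sys}}$. A burn-in of this kind also appears in the single-trajectory small-ball analyses \cite{SMT18,TFS22} and in the sub-Gaussian extension \cite[Theorem 3.1]{ZTL23}, while two-sided bounds \cite{JP22} need strict stability. Much more is known for independent samples: the deviation rate $\sqrt{d/T}$ \cite{KM15,Oli16}, the tail down to level zero \cite{Mou22}, and, for independent entries, the behavior for all $T\ge d$ \cite{RV09}. For correlated entries, the closest results we know are those of Nie \cite{Nie21}, whose bound for square Gaussian matrices deteriorates with the norm of the matrix, and of \cite{FLM25}, where the entries are jointly isotropic and log-concave.

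We prove counterparts of these three results for all Gaussian processes, assuming neither causality nor any upper bound on the covariance. Call the eigenvalues of the covariance matrix of the scalar series $(v^\T X_t)_{t<T}$ the \emph{temporal modes} of the direction $v$. Our main result, Theorem~\ref{thm:main}, controls the whole lower tail of $\lmin(S)$ by the modes that remain after the $d-1$ largest are discarded. Theorem~\ref{thm:rate} adds the optimal deviation rate. Corollary~\ref{cor:dec} recovers the theorem of \cite{Zie22} in a stronger form, apart from the numerical constants.

Several of the ideas are borrowed. Integral geometry and degree bounds were applied to condition numbers by Demmel \cite{Dem88}. Kane \cite{Kan11} counts zeros along a circle of Gaussian vectors, and we do the same along a sphere. Probing an inverse with a random vector goes back at least to \cite{SST06}. The proof of Theorem~\ref{thm:rate} uses Gaussian perturbations of the direction as in \cite{Oli16}, and chains relative entropies as in \cite{AB07,AAV18}.

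\paragraph{Motivation}
In a regression $Y_t=A_\star X_t+V_t$, the least squares error is
\begin{equation}\label{eq:ls}
\widehat A-A_\star=\left[\left(\sum_{t=0}^{T-1}V_tX_t^\T\right)S^{-1/2}\right]S^{-1/2}.
\end{equation}
A bound on $\lmin(S)$ at one level controls this error on a good event. It says nothing about the risk, because the error may fail to be integrable on the complement. Risk bounds need negative moments of $\lmin(S)$ \cite{Mou22,TFS22,ZT26}, and hence the tail near zero. One would also like to know what happens on short trajectories, starting from the first length $T=d$ at which $S$ can be invertible.

\paragraph{Notation}
We write $\|\cdot\|$, $\opnorm{\cdot}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\succeq$ for the semidefinite order. The unit sphere $\Sp^n\subset\R^{n+1}$ has area $\omega_n$. The volume of the parallelepiped spanned by $y_1,\dots,y_n$ is $\vol(y_1,\dots,y_n)$. The $\ell$th elementary symmetric polynomial is $e_\ell$. It vanishes on lists of fewer than $\ell$ numbers, and it acts on a symmetric matrix through the eigenvalues. Euler's number is $\ee$, the variables $\zeta,\zeta_1,\zeta_2,\dots$ are independent $N(0,1)$, and $c,C$ are positive universal constants that may change from line to line.

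\section{Preliminaries}
Write $X_{0:T-1}=(X_0^\T,\dots,X_{T-1}^\T)^\T=\mu+\mathbf LW$ with $W\sim N(0,I_N)$. The vector $\mu$ and the matrix $\mathbf L$ are arbitrary. Let $\X\in\R^{T\times d}$ have rows $X_t^\T$, so that $S=\X^\T\X$. For $v\in\R^d$ we have
\[
\X v=\E\X v+M_vW,\qquad M_v\triangleq(I_T\otimes v^\T)\mathbf L,\qquad K_v\triangleq M_vM_v^\T=\mathrm{Cov}(\X v).
\]
The temporal modes of $v$ are the eigenvalues $\lambda_1(v)\ge\dots\ge\lambda_T(v)$ of $K_v$. We abbreviate $\lambda_{j:T}(v)=(\lambda_j(v),\dots,\lambda_T(v))$ and set
\[
\nu(v)\triangleq\sum_{i=1}^T\min\{\lambda_i(v),1\}.
\]

For the comparison with \cite{Zie22}, let $k$ divide $T$ and cut time into blocks of length $k$. We use two centered Gaussian processes $\tilde X$ with independent blocks.
\begin{itemize}
\item \emph{Causal decoupling} \cite{Zie22}. If $\mathbf L$ is block lower triangular, that is, if $X$ is $k$-causal, set $\tilde X_{0:T-1}=\blkdiag(\mathbf L_{1,1},\dots,\mathbf L_{T/k,T/k})W$.
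\item \emph{Two-sided decoupling}. For any $\mathbf L$, give each block of $\tilde X$ the conditional covariance of the same block of $X$ given all other blocks, past and future.
\end{itemize}
In either case, let $\tilde K_v$ be the analogue of $K_v$ for $\tilde X$, and put
\[
\tilde\Sigma\triangleq\frac1T\sum_{t=0}^{T-1}\E\tilde X_t\tilde X_t^\T,\qquad
\psi_k\triangleq\inf_{v\ne0}\frac{(\tr\tilde K_v)^2}{T\tr(\tilde K_v^2)}.
\]

All our results come from one inequality.

\begin{lemma}\label{lem:key}
Suppose $S\succ0$ almost surely. Let $\Pi$ be the orthogonal projection onto the complement of the column space of $\X$, and let $\xi$ have law $N(0,S^{-1})$ given $W$. For every integer $\ell\ge0$ and every $z\in(0,1)$,
\begin{equation}\label{eq:key}
\E\sqrt{e_\ell(\Pi K_\xi\Pi)}\le\binom{d+\ell-1}{\ell},
\qquad
\E\sqrt{\det(I+z^2\,\Pi K_\xi\Pi)}\le(1-z)^{-d}.
\end{equation}
\end{lemma}

The random direction $\xi$ replaces the usual net. It is long when $S$ has a small eigenvalue, and the lemma says that its temporal modes, apart from the first few, cannot be large. No mesh size has to be matched to $\opnorm S$.

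\section{Results}
Our main result follows from Lemma~\ref{lem:key} by interlacing. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:main}
Let $X_{0:T-1}$ be any Gaussian process in $\R^d$ with $T\ge d$. For every integer $\ell\ge1$ and every $x>0$,
\begin{align}
\Pr\big(\lmin(S)\le x\big)&\le4\sqrt\ell\,\binom{d+\ell-1}{\ell}\Big(\frac{\ee x}{\ell}\Big)^{\ell/2}\sup_{v\in\Sp^{d-1}}e_\ell\big(\lambda_{d:T}(v)\big)^{-1/2},\label{eq:tail}\\
\E\,\lmin(S)^{-\ell/2}&\le\binom{d+\ell-1}{\ell}\Big(\frac{\ee}{\ell}\Big)^{\ell/2}\sup_{v\in\Sp^{d-1}}e_\ell\big(\lambda_{d+1:T}(v)\big)^{-1/2}.\label{eq:mom}
\end{align}
Moreover, for every $r>0$ and $z\in(0,1)$,
\begin{equation}\label{eq:chernoff}
\Pr\big(\lmin(S)\le x\big)\le\frac{2\sqrt{1+rx}}{(1-z)^d}\;\ee^{rx/2}\sup_{v\in\Sp^{d-1}}\prod_{i>d}\big(1+z^2r\lambda_i(v)\big)^{-1/2}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:chernoff} should be compared with the Chernoff bound for one fixed direction, which is $\ee^{rx/2}\prod_i(1+r\lambda_i(v))^{-1/2}$. Applying the theorem to $\Gamma^{-1/2}X_t$ bounds $\Pr(S\not\succeq x\Gamma)$ for any $\Gamma\succ0$. The mean does not appear, so by conditioning the bounds survive the addition to $X$ of any process independent of $W$.

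For a relative deviation $\e$, one must take $1-z$ of order $\e$ in \eqref{eq:chernoff}, at a cost of $d\log(1/\e)$ in the exponent. Our second theorem removes this logarithm.

\begin{theorem}\label{thm:rate}
For any Gaussian process in $\R^d$, any $m>0$ and any $\e\in(0,1)$,
\[
\Pr\Big(\exists v\in\R^d:\ \nu(v)\ge m\ \text{ and }\ v^\T Sv<(1-\e)m\Big)\le\exp(d-c\e^2m).
\]
\end{theorem}

The two theorems are easiest to read in the following immediate special case. It says that $n$ excited modes in each direction act like $n$ independent samples, even though the modes may vary with the direction and may be arbitrarily large.

\begin{corollary}\label{cor:flat}
Let $d\le n\le T$ and $\ell=n-d+1$, and suppose $\lambda_n(v)\ge1$ for all $v\in\Sp^{d-1}$. For all $x>0$ and $\e\in(0,1)$,
\begin{equation}\label{eq:flat}
\Pr\big(\lmin(S)\le x\ell\big)\le4\sqrt\ell\,\binom n{d-1}(\ee x)^{\ell/2},
\qquad
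\Pr\big(\lmin(S)<(1-\e)n\big)\le\ee^{d-c\e^2n}.
\end{equation}
\end{corollary}

To assess sharpness, fix any $\lambda_1\ge\dots\ge\lambda_T\ge0$ and take independent $X_{i-1}\sim N(0,\lambda_iI_d)$. Every unit vector then has these modes. Testing $S$ on a unit vector orthogonal to $X_0,\dots,X_{d-2}$ gives
\[
\Pr\big(\lmin(S)\le x\big)\ge\Pr\Big(\sum_{i\ge d}\lambda_i\zeta_i^2\le x\Big).
\]
So the first $d-1$ modes are of no help however large they are. For these processes, the moment in \eqref{eq:mom} is infinite exactly when its bound is. If $n$ modes equal one and the rest vanish, then $\Pr(\lmin(S)\le x\ell)\ge c\ell^{-1/2}x^{\ell/2}$ for $x\le1$. The exponent $\ell/2$ in \eqref{eq:flat} is therefore optimal for every $n\ge d$. For $n\ge2d$ the binomial coefficient is at most $4^\ell$, so the first bound is tight up to a universal factor in $x$. The rate $\e\asymp\sqrt{d/n}$ of the second bound is optimal by the Bai--Yin theorem \cite{BY93}.

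One gap remains. When $\ell\ll n$, we obtain $\lmin(S)\gtrsim\ell^3/n^2$, whereas independent samples give $\ell^2/n$ \cite{RV09}. We do not know whether the loss is necessary. Even the case $n=T=d$ improves on what was known, however. The hypothesis then reads $\mathrm{Var}(u^\T\X v)\ge1$ for all unit $u,v$, and \eqref{eq:flat} shows that the smallest singular value of $\X$ exceeds $\delta/d$ with probability at least $1-7\delta$. For such matrices, \cite[Theorem 1.6]{Nie21} gives the level $\delta^2/(d^3s)$ with probability $1-C\delta$, where $s$ bounds the typical size of $\opnorm\X$.

We now return to the formulation of \cite{Zie22}.

\begin{corollary}\label{cor:dec}
Suppose $\tilde\Sigma\succ0$. Set $\kappa=\sup_{v\ne0}\tr K_v/\tr\tilde K_v$ for the causal decoupling, and $\kappa=\ee$ for the two-sided decoupling. In both cases, for all $\e\in(0,1)$,
\[
\Pr\Big(\widehat\Sigma_X\not\succeq(1-\e)\tilde\Sigma\Big)\le2\left(\frac{64\sqrt\kappa}{\e^2}\right)^d\exp\left(-\frac{\e^2\psi_kT}{32}\right).
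\]
\end{corollary}

Compared with \cite[Theorem 3.2]{Zie22}, the causal case replaces $1/8$ by $1-\e$, holds in the semidefinite order, and drops the factor containing $T\opnorm{\mathbf L}^2$. Its numerical constants are worse than those stated there. The two-sided case has no condition number at all. For a standard random walk, for instance, all blocks but the last are bridges, so that $\tilde\Sigma\succeq(k/6)I_d$ and $\psi_k\ge1/(3k)$.

Under causal decoupling, a burn-in of order $d\log\kappa$ cannot be avoided. The reason is the degeneracy of repeated explosive roots, known from \cite{PM13,SR19}. Take $d\ge2$, $T=(d-1)b$ and $X_t=5X_{t-(d-1)}+W_t$, with independent $W_t\sim N(0,I_d)$ and zero initial conditions. For $k=1$ we have $\tilde\Sigma=I_d$, $\psi_1=1$ and $\kappa\le25^b$. Condition on the last $d-1$ states, and let $X_{t'}$ be the one with $t'=t+j(d-1)$ for an integer $j\ge0$. The conditional mean of $X_t$ is a multiple of $X_{t'}$. Its conditional covariance is at most $\mathrm{Cov}(X_t-5^{-j}X_{t'})\preceq I_d/24$. A unit vector orthogonal to the last $d-1$ states thus shows that $\E\lmin(\widehat\Sigma_X)\le1/24$. Hence $\lmin(\widehat\Sigma_X)<1/8$ with probability at least $2/3$, although $T\ge(d-1)\log_{25}\kappa$.

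\section{Example: Short Trajectories of Vector Autoregressions}
Let $Z_t\in\R^p$ satisfy
\begin{equation}\label{eq:var}
Z_t=\sum_{j=1}^LA_jZ_{t-j}+HW_t,\qquad t=0,1,2,\dots,
\end{equation}
where the $W_t$ are independent standard Gaussian vectors, $HH^\T\succ0$, and the initial conditions are independent of the noise. The coefficients are arbitrary. The regressors $X_t=(Z_t^\T,\dots,Z_{t+L-1}^\T)^\T$ have dimension $d=pL$. For $L>1$ consecutive regressors overlap. Their joint covariance is then singular, so results for matrices with independent additive noise, such as \cite{SST06}, do not apply to $\X$. Define
\[
\sigma^2\triangleq\frac{\lmin(HH^\T)}{\big(1+\sum_{j=1}^L\opnorm{A_j}\big)^2}.
\]

\begin{corollary}\label{cor:var}
For every $T\ge d$, $x>0$ and $\e\in(0,1)$, the process \eqref{eq:var} satisfies
\begin{align}
\Pr\big(\lmin(\widehat\Sigma_X)\le\sigma^2x\big)&\le4\cdot2^{(L+1)T}\,x^{(T-d+1)/2},\label{eq:var1}\\
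\Pr\big(\lmin(\widehat\Sigma_X)<(1-\e)\sigma^2\big)&\le\exp(d-c\e^2T/L).\label{eq:var2}
\end{align}
\end{corollary}

For $T\ge2d$, the right side of \eqref{eq:var1} is at most $4(16^{L+1}x)^{(T-d+1)/2}$. For a fixed order $L$, then, $2d$ samples already give excitation of order $\sigma^2$, with a failure probability exponentially small in $d$. Neither bound involves powers of the companion matrix, as \cite[Corollary 4.1]{Zie22} does, so large Jordan blocks and explosive roots are allowed.

\begin{corollary}\label{cor:ls}
Let $\widehat A$ be the least squares estimate of $A_\star=[A_L\ \cdots\ A_1]$ from the pairs $(X_t,Z_{t+L})$, $0\le t<T$. Then $\E\opnorm{\widehat A-A_\star}^q<\infty$ for all $0<q<T-d+1$. In particular, the mean squared error is finite whenever $T\ge d+2$.
\end{corollary}

We make no claim here about the rate of convergence of $\widehat A$, which also depends on the bracketed factor in \eqref{eq:ls}.

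\section{Proofs}
Throughout, $\gamma_\ell\triangleq\E|\zeta|^\ell$. We have $\gamma_\ell\ge(\ell/\ee)^{\ell/2}$. Indeed, this holds for $\ell=0,1$, and it propagates because $\gamma_{\ell+2}=(\ell+1)\gamma_\ell$ and $\log(\ell+1)\ge\frac12\int_\ell^{\ell+2}\log y\,dy$.

\paragraph{Proof of Theorem~\ref{thm:main}}
Appending the deterministic rows $\eta I_d$ to $\X$ replaces $S$ by $S+\eta^2I_d$ and adds only zero modes. Letting $\eta\downarrow0$ at the end, we may therefore assume $S\succ0$.

We use two observations. Given $W$, the component of $\xi$ along a bottom eigenvector of $S$ is distributed as $\zeta/\sqrt{\lmin(S)}$. Since $\Pi$ has corank $d$, interlacing shows that the $i$th largest eigenvalue of $\Pi K_\xi\Pi$ is at least $\lambda_{i+d}(\xi)=\|\xi\|^2\lambda_{i+d}(\xi/\|\xi\|)$. The first inequality in \eqref{eq:key} thus gives
\[
\gamma_\ell\;\E\lmin(S)^{-\ell/2}\inf_{v\in\Sp^{d-1}}\sqrt{e_\ell(\lambda_{d+1:T}(v))}\le\binom{d+\ell-1}\ell,
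\]
which proves \eqref{eq:mom}.

If $\lmin(S)\le x$, the conditional probability that $\|\xi\|^2\ge r$ is at least $\Pr(\zeta^2\ge rx)\ge\ee^{-rx/2}/(2\sqrt{1+rx})$, by the standard lower bound on Mills' ratio. When $\|\xi\|^2\ge r$, the determinant in \eqref{eq:key} is at least $\inf_{v\in\Sp^{d-1}}\prod_{i>d}(1+z^2r\lambda_i(v))$. This proves \eqref{eq:chernoff}.

For \eqref{eq:tail} we must win back the $d$th mode. Append to $\X$ one more deterministic row $a^\T\ne0$, and mark the new objects by a prime. Thus $S'=S+aa^\T$ and $K'_v=\blkdiag(K_v,0)$. Let $q=a^\T S^{-1}a$ and $\beta=q/(1+q)$. By the Sherman--Morrison formula, the block of $\Pi'$ indexed by the old rows is
\[
I-\X(S+aa^\T)^{-1}\X^\T=\Pi+\beta uu^\T,\qquad u=\X S^{-1}a/\sqrt q.
\]
Here $u$ is a unit vector with $\Pi u=0$, so $\Pi+uu^\T$ is a projection of corank $d-1$. The quantity
\[
e_\ell(\Pi'K_v'\Pi')=e_\ell\big(K_v^{1/2}(\Pi+\beta uu^\T)K_v^{1/2}\big)
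\]
is affine in $\beta$, because the perturbation has rank one. It is nonnegative at $\beta=0$, and by interlacing it is at least $e_\ell(\lambda_{d:T}(v))$ at $\beta=1$. Hence it is at least $\beta\,e_\ell(\lambda_{d:T}(v))$. Lemma~\ref{lem:key}, applied to $\X'$, now yields
\begin{equation}\label{eq:row}
\gamma_\ell\;\E\Big[\sqrt\beta\,\lmin(S+aa^\T)^{-\ell/2}\Big]\inf_{v\in\Sp^{d-1}}\sqrt{e_\ell(\lambda_{d:T}(v))}\le\binom{d+\ell-1}\ell.
\end{equation}

We average \eqref{eq:row} over an independent $a\sim N(0,\frac x{\ell+1}I_d)$. Let $\theta$ be a unit bottom eigenvector of $S$ and put $y=|a^\T\theta|/\sqrt x$. Given $W$, the variable $y$ is distributed as $|\zeta|/\sqrt{\ell+1}$. On the event $\lmin(S)\le x$ we have $q\ge y^2$ and $\lmin(S+aa^\T)\le x(1+y^2)$, so
\[
\sqrt\beta\,\lmin(S+aa^\T)^{-\ell/2}\ge x^{-\ell/2}\,y\,(1+y^2)^{-(\ell+1)/2}\ge x^{-\ell/2}\,y\,\ee^{-(\ell+1)y^2/2}.
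\]
Since $\E[|\zeta|\ee^{-\zeta^2/2}]=(2\pi)^{-1/2}$, the averaged expectation in \eqref{eq:row} is at least
\[
\frac{x^{-\ell/2}\,\Pr(\lmin(S)\le x)}{\sqrt{2\pi(\ell+1)}}.
\]
As $2\pi(\ell+1)\le16\ell$, we obtain \eqref{eq:tail}.\hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:rate}}
Suppose first that $\mu=0$ and that $S\succ0$ almost surely. Let $Q_v=\min\{M_v^\T M_v,1\}$, where the minimum acts on eigenvalues, and set
\[
\Delta(v)\triangleq\tr Q_v-W^\T Q_vW\ \ge\ \nu(v)-v^\T Sv.
\]
We use the properties of $\nu$ and $Q_v$ in Lemma~\ref{lem:clip} without further mention.

Let $\mathcal E$ be the event in the theorem. We may assume $\Pr(\mathcal E)=\ee^{-u}>0$. With $h=d+u$, it suffices to show that $\e^2m\le Ch$, so we may also assume $m>h$. Let $J\ge1$ be the least integer with $4^Jh\ge m$. By shrinking a witness of $\mathcal E$, we find on $\mathcal E$ a vector $\hat v$ with $\nu(\hat v)=m$ and $\hat v^\T S\hat v<(1-\e)m$. Taking the first such vector in a countable dense subset of $\{\nu=m\}$ makes the choice measurable. Let $\xi_0,\dots,\xi_J$ be independent $N(0,S^{-1})$ vectors given $W$, and put
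\[
v_j=\hat v+2^j\xi_j,\qquad0\le j\le J.
\]
Write $\bar\E$ for expectation given $\mathcal E$. Jensen's inequality and \eqref{eq:nuexp} give $\bar\E\nu(\xi_j)\le9h$.

Fix $0\le j<J$. Let $P_j$ be the law of $(W,2^{-J}v_j,2^{-J}v_{j+1})$ given $\mathcal E$, and let $P$ be the law of the triple $(W,\xi,\xi')$ in Lemma~\ref{lem:quad}. Given $W$, the relative entropy of $2^{-J}v_i$ with respect to $N(0,S^{-1})$ is
\[
\tfrac12\Big(4^{-J}\hat v^\T S\hat v+d\big(4^{i-J}-1+(J-i)\log4\big)\Big)\le\tfrac h2+d(J-i).
\]
Conditioning $W$ on $\mathcal E$ contributes $u$, so $\mathrm{KL}(P_j\|P)\le2h(J-j+1)$ by the chain rule. The Donsker--Varadhan inequality states that $\E_{P_j}f\le\mathrm{KL}(P_j\|P)+\log\E_P\ee^f$. For every map $B$ as in Lemma~\ref{lem:quad}, it gives
\begin{equation}\label{eq:dv}
\E_{P_j}\big[\tr B-W^\T BW\big]\le\E_{P_j}\|B\|_F^2+Ch(J-j+1).
\end{equation}
Choose $B(a,b)=2^{-j}(Q_{2^Ja}-Q_{2^Jb})$. Then
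\[
\E_{P_j}\|B\|_F^2\le48\cdot4^{-j}\,\bar\E\,\nu(2^j\xi_j-2^{j+1}\xi_{j+1})\le Ch,
\]
and \eqref{eq:dv} becomes $\bar\E[\Delta(v_j)-\Delta(v_{j+1})]\le C2^jh(J-j+1)$. Next use \eqref{eq:dv} with $j=J-1$ and $B(a,b)=2^{-J}Q_{2^Jb}$. Since $\bar\E\|Q_{v_J}\|_F^2\le\bar\E\nu(v_J)\le2m+18\cdot4^Jh\le20\cdot4^Jh$, we get $\bar\E\Delta(v_J)\le C2^Jh$. Summing these bounds gives
\[
\bar\E\Delta(v_0)\le C2^Jh\le C\sqrt{mh}.
\]
On the other hand, $\bar\E[v_0^\T Sv_0]\le(1-\e)m+d$, and subadditivity of $\sqrt\nu$ gives $\nu(v_0)\ge m-2\sqrt{m\nu(\xi_0)}$. Therefore
\[
\bar\E\Delta(v_0)\ge\e m-d-6\sqrt{mh}.
\]
Since $d\le\sqrt{mh}$, the last two displays imply $\e^2m\le Ch$.

It remains to remove the two assumptions. For a general centered process, append the rows $\eta\zeta I_d$ with $\zeta$ independent of $W$. This makes $S$ invertible and does not decrease $\nu$. Any witness of $\mathcal E$ remains a witness for all small $\eta$, so the bound passes to the limit $\eta\downarrow0$.

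If $\mu\ne0$, multiply $\X$ on the left by the orthogonal projection whose kernel is the column space of $\E\X$. The result is centered, $v^\T Sv$ does not increase, and $\nu(v)$ drops by at most $d$. Taking $c\le1/2$, we may assume $\e^2m>2d$, as the claim is otherwise trivial. Then $m'=m-d\ge(1-\e/2)m$, and so $(1-\e)m\le(1-\e/2)m'$. The centered case with $(m',\e/2)$ gives the result with $c/8$ in place of $c$.\hfill$\blacksquare$

\paragraph{Proof of Corollary~\ref{cor:dec}}
Replacing $X_t$ by $(T\tilde\Sigma)^{-1/2}X_t$ changes neither $\kappa$ nor $\psi_k$. We may thus assume $\tr\tilde K_v=\|v\|^2$, and must bound $\Pr(\lmin(S)<1-\e)$. We claim that, with $\rho=\|v\|^2$,
\begin{equation}\label{eq:compare}
\prod_{i>d}\big(1+\lambda_i(v)\big)\ge\frac{\det(I+\tilde K_v)}{\kappa^d(1+\rho/d)^d}.
\end{equation}
Let $U\sim N(0,I_T)$ be independent of $W$.

In the causal case, $\det(I+K_v)$ is the product over the blocks of $\X v+U$ of the determinants of their conditional covariances given the earlier blocks. Conditioning instead on the earlier blocks of $W$ and $U$ can only decrease these covariances, and turns them into the diagonal blocks of $I+\tilde K_v$. Hence $\det(I+K_v)\ge\det(I+\tilde K_v)$, which is the decoupling step of \cite{Zie22}. By the AM--GM inequality, $\prod_{i\le d}(1+\lambda_i(v))\le(1+\kappa\rho/d)^d$. As $\kappa\ge1$, \eqref{eq:compare} follows.

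In the two-sided case, let $s=d/(d+\rho)$ and $f(y)=\log\frac{1+y}{1+sy}$. This function is nondecreasing and at most $\log(1/s)$, and $y\mapsto f(1/y)$ is convex. Put $K=K_v+\eta I$ with $\eta>0$. The trace of a convex function of a symmetric matrix does not increase when the off-diagonal blocks are erased. Applied to $K^{-1}$, this gives
\[
\tr f(K)\ge\sum_j\tr f\big(((K^{-1})_{jj})^{-1}\big).
\]
The matrix $((K^{-1})_{jj})^{-1}$ is the conditional covariance of the $j$th block of $\X v+\sqrt\eta\,U$ given its other blocks, so it dominates the $j$th block of $\tilde K_v$. Letting $\eta\downarrow0$ yields $\tr f(K_v)\ge\tr f(\tilde K_v)$. Hence
\[
\sum_{i>d}\log(1+\lambda_i(v))\ge\tr f(\tilde K_v)-d\log(1/s)\ge\log\det(I+\tilde K_v)-s\rho-d\log(1+\rho/d).
\]
Since $s\rho\le d$, this is \eqref{eq:compare} with $\kappa=\ee$.

In both cases $\log\det(I+\tilde K_v)\ge\rho-\rho^2/(2\psi_kT)$. Apply \eqref{eq:chernoff} with $x=1-\e$, $z=1-\e/4$ and $r=\e\psi_kT/2$, appending zero rows to $\X$ if $T<d$. Using \eqref{eq:compare} at $\rho=z^2r\in[(1-\e/2)r,r]$, we bound the probability by
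\[
2\sqrt{1+r}\,\big(4\sqrt\kappa/\e\big)^d(1+r/d)^{d/2}\,\ee^{-\e r/8}.
\]
Finally, $\sqrt{1+r}\,(1+r/d)^{d/2}\le(1+r/d)^d\le(16/\e)^d\ee^{\e r/16}$.\hfill$\blacksquare$

\subsection{Proofs for autoregressions}

\paragraph{Proof of Corollary~\ref{cor:var}}
Condition on the initial values. The affine map that sends $(Z_t)_{0\le t\le T+L-2}$ to $(HW_t)_{0\le t\le T+L-2}$ has an invertible linear part of norm at most $1+\sum_j\opnorm{A_j}$. The joint covariance of these $Z_t$ is therefore at least $\sigma^2I$. Split a unit vector $v$ into $v_0,\dots,v_{L-1}\in\R^p$. Then $K_v\succeq\sigma^2\mathcal T$, where $\mathcal T$ is the $T\times T$ covariance matrix of a stationary sequence with spectral density $f(\theta)=\|\sum_jv_j\ee^{\mathrm ij\theta}\|^2$. This density has mean one and is at most $L$. So the eigenvalues $\tau_1\ge\dots\ge\tau_T$ of $\mathcal T$ sum to $T$ and are at most $L$. It follows that $\nu(v/(\sigma\sqrt L))\ge T/L$, and Theorem~\ref{thm:rate} with $m=T/L$ gives \eqref{eq:var2}.

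By the Fej\'er--Riesz theorem, $f(\theta)=b^2\prod_{j=1}^{L-1}|1-\alpha_j\ee^{\mathrm i\theta}|^2$ with $b>0$ and $|\alpha_j|\le1$. As $f$ has mean one, $b^2\ge4^{1-L}$. By the Szeg\H{o}--Kolmogorov formula, $b^2$ is the prediction variance given the infinite past. The determinant of $\mathcal T$ is a product of $T$ prediction variances given finite pasts, so $\det\mathcal T\ge4^{(1-L)T}$. Also $\prod_{i<d}\tau_i\le\ee^{T/\ee}$, because $\tau\le\ee^{\tau/\ee}$ for all $\tau$. With $\ell=T-d+1$, we conclude that
\[
e_\ell(\lambda_{d:T}(v))=\prod_{i\ge d}\lambda_i(v)\ge\sigma^{2\ell}\,4^{(1-L)T}\ee^{-T/\ee}.
\]
Insert this into \eqref{eq:tail} at the level $\sigma^2xT$. The bounds $\sqrt\ell\binom T\ell\le2^T$, $(\ee T/\ell)^{\ell/2}\le\ee^{T/2}$ and $\frac12+\frac1{2\ee}<\log2$ then give \eqref{eq:var1}.\hfill$\blacksquare$

\paragraph{Proof of Corollary~\ref{cor:ls}}
Let $\mathbf V$ have rows $(HW_{t+L})^\T$. By \eqref{eq:ls}, $\opnorm{\widehat A-A_\star}\le\opnorm{\mathbf V}\,\lmin(S)^{-1/2}$. The first factor has moments of all orders. By \eqref{eq:var1}, the second has moments of all orders below $T-d+1$. H\"older's inequality finishes the proof.\hfill$\blacksquare$

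\subsection{Facts about Gaussian matrices}
The proof of Lemma~\ref{lem:key} uses three classical facts.

\begin{enumerate}
\item[(a)] \emph{Crofton's formula}, in its Kac--Rice form \cite{EK95,AW09}. Let $\mathcal M$ be an $n$-dimensional Riemannian manifold, let $F:\mathcal M\to\R^T\setminus\{0\}$ be smooth, and let $\Omega\in\R^{n\times T}$ have independent $N(0,1)$ entries. The expected number of nondegenerate zeros of $\Omega F$ is
\[
\frac2{\omega_n}\int_{\mathcal M}\frac{\vol(F,\partial_1F,\dots,\partial_nF)}{\|F\|^{n+1}},
\]
where the derivatives are taken along an orthonormal basis of the tangent space.

\item[(b)] \emph{The multihomogeneous B\'ezout theorem} \cite{MS87}. Consider $a+b$ equations of bidegrees $(p_i,q_i)$ on $\mathbb{CP}^a\times\mathbb{CP}^b$. The number of isolated solutions is at most the coefficient of $x^ay^b$ in $\prod_i(p_ix+q_iy)$.

\item[(c)] If $G$ is an $\ell\times\ell$ matrix with independent $N(0,1)$ entries, then $\E|\det G|=\gamma_\ell=2(2\pi)^{\ell/2}/\omega_\ell$. Indeed, $|\det G|$ is a product of independent chi variables with $1,\dots,\ell$ degrees of freedom, and all three quantities equal $2^{\ell/2}\Gamma(\frac{\ell+1}2)/\sqrt\pi$.
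\end{enumerate}

Fact (c) implies that independent vectors $Y_1,\dots,Y_\ell\sim N(0,K)$ satisfy
\begin{equation}\label{eq:vol}
\E\vol(Y_1,\dots,Y_\ell)\ge\gamma_\ell\sqrt{e_\ell(K)}.
\end{equation}
To see this, take $K$ diagonal. By the Cauchy--Binet formula, the volume is the Euclidean norm of the vector with entries $|\det G_I|\prod_{i\in I}K_{ii}^{1/2}$, where $I$ runs over the index sets of size $\ell$ and each $G_I$ is distributed as $G$. Jensen's inequality gives \eqref{eq:vol}.

\paragraph{Proof of Lemma~\ref{lem:key}}
The first inequality is trivial unless $1\le\ell\le T-d$. Let $n=d+\ell-1$ and let $W^0,\dots,W^\ell$ be independent copies of $W$. On the $n$-dimensional manifold $\Sp^\ell\times\Sp^{d-1}$, define
\[
F(t,v)=(\E\X)v+\sum_{j=0}^\ell t_jM_vW^j.
\]
We count the nondegenerate zeros of $\Omega F$ on the open set $\{F\ne0\}$ in two ways.

Each such zero gives a point $([1:t],[v])\in\mathbb{CP}^{\ell+1}\times\mathbb{CP}^{d-1}$. This point solves the $n$ equations $\Omega F=0$, of bidegree $(1,1)$, and the equation $\sum_jt_j^2=1$, of bidegree $(2,0)$. The Jacobian of the system is invertible there, so the solution is isolated. Each point arises only from the two zeros $(t,\pm v)$. The coefficient of $x^{\ell+1}y^{d-1}$ in $2x(x+y)^n$ is $2\binom n\ell$. By (b), there are at most $4\binom n\ell$ nondegenerate zeros, for all values of $\Omega$ and $W^0,\dots,W^\ell$.

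Now fix $(t,v)$. Complete $t$ to an orthonormal basis $t,t^1,\dots,t^\ell$, and $v$ to an orthonormal basis $v,v^1,\dots,v^{d-1}$. By rotation invariance, the vectors $\sum_jt_jW^j$ and $U_i=\sum_jt^i_jW^j$, $1\le i\le\ell$, are independent copies of $W$. We identify the first of them with $W$. Then $F$ and its $n$ derivatives at $(t,v)$ are
\[
\X v,\quad\X v^1,\dots,\X v^{d-1},\quad M_vU_1,\dots,M_vU_\ell.
\]
These span the volume $\sqrt{\det S}\,\vol(\Pi M_vU_1,\dots,\Pi M_vU_\ell)$. Put $f(v)=\sqrt{e_\ell(\Pi K_v\Pi)}$. Fact (a), Tonelli's theorem, and \eqref{eq:vol} applied given $W$ show that
\begin{equation}\label{eq:count}
\frac{2\omega_\ell\gamma_\ell}{\omega_n}\;\E\int_{\Sp^{d-1}}\frac{\sqrt{\det S}\,f(v)}{\|\X v\|^{n+1}}\,dv\le4\binom n\ell.
\end{equation}
The function $f$ is homogeneous of degree $\ell$, and $\int_0^\infty r^n\ee^{-r^2/2}dr=(2\pi)^{(n+1)/2}/\omega_n$. Polar coordinates therefore give
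\[
\E[f(\xi)\mid W]=\frac{\sqrt{\det S}}{(2\pi)^{d/2}}\int_{\R^d}f(v)\,\ee^{-\|\X v\|^2/2}\,dv=\frac{(2\pi)^{\ell/2}}{\omega_n}\int_{\Sp^{d-1}}\frac{\sqrt{\det S}\,f(v)}{\|\X v\|^{n+1}}\,dv.
\]
By (c), the left side of \eqref{eq:count} equals $4\,\E f(\xi)$. This proves the first inequality. The second follows from $\sqrt{\det(I+z^2K)}\le\sum_\ell z^\ell\sqrt{e_\ell(K)}$ for $K\succeq0$, together with $\sum_\ell\binom{d+\ell-1}\ell z^\ell=(1-z)^{-d}$.\hfill$\blacksquare$

\medskip
We finish with the two lemmas used for Theorem~\ref{thm:rate}. For any matrix $M$, put
\[
Q(M)=\min\{M^\T M,1\},\qquad\nu(M)=\tr Q(M),\qquad R(M)=(I+M^\T M)^{-1}.
\]
Thus $Q_v=Q(M_v)$ and $\nu(v)=\nu(M_v)$, and $M_v$ is linear in $v$.

\begin{lemma}\label{lem:clip}
The function $\sqrt\nu$ is subadditive, and $\nu(tM)\le t^2\nu(M)$ for $|t|\ge1$. A perturbation of rank $r$ changes $\nu$ by at most $r$. If $M''$ is obtained by stacking $M$ on $M'$, then $\nu(M'')\le\nu(M)+\nu(M')$. Finally,
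\[
\|Q(M)-Q(M')\|_F^2\le48\,\nu(M-M').
\]
\end{lemma}

\begin{proof}
By the Eckart--Young theorem, $\nu(M)=\min_E\{\rank E+\|M-E\|_F^2\}$. All claims but the last follow by adding, scaling or stacking minimizers. For the last, let $D=M-M'$ and note that
\[
R(M')-R(M)=R(M)\,(M^\T D+D^\T M')\,R(M').
\]
Since $\opnorm{R(M)}\le1$ and $\opnorm{MR(M)}\le1/2$ for every $M$, this difference has Frobenius norm at most $\|D\|_F$. It also has rank at most $2\rank D$ and operator norm at most one. Let $E$ be a minimizer for $\nu(D)$. Passing from $M'$ to $M$ through $M'+E$ gives
\[
\|R(M)-R(M')\|_F\le\sqrt{2\rank E}+\|D-E\|_F\le\sqrt{3\nu(D)}.
\]
Now $Q=\phi(R)$ for $\phi(y)=\min\{1/y-1,1\}$, which is $4$-Lipschitz on $(0,1]$. A Lipschitz function of symmetric matrices is Lipschitz in the Frobenius norm with the same constant, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:quad}
Suppose $\mu=0$ and $S\succ0$ almost surely. Given $W$, let $\xi,\xi'$ be independent with law $N(0,S^{-1})$. Then
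\begin{equation}\label{eq:nuexp}
\E\,\ee^{\nu(\xi)/9}\le\ee^d.
\end{equation}
Moreover, let $B$ be a measurable map from $\R^d\times\R^d$ to the symmetric $N\times N$ matrices of operator norm at most one. With $B$ evaluated at $(\xi,\xi')$, the variable $Y=\tr B-W^\T BW-\|B\|_F^2$ satisfies $\E\,\ee^{Y/26}\le3^d$.
\end{lemma}

\begin{proof}
Take $z=1/2$ in \eqref{eq:key}. Interlacing and the inequality $\frac12\log(1+y/4)\ge\frac19\min\{y,1\}$, valid for $y\ge0$, give $\E\ee^{(\nu(\xi)-d)/9}\le2^d$. This implies \eqref{eq:nuexp}.

The joint density of $(W,\xi,\xi')$ at $(w,a,b)$ is proportional to
\[
\det S(w)\,\exp\Big(-\tfrac12\big(\|w\|^2+\|M_aw\|^2+\|M_bw\|^2\big)\Big).
\]
Given $(\xi,\xi')=(a,b)$, the vector $W$ therefore has density $\det S/\E_{\mathsf G}\det S$ with respect to $\mathsf G=N(0,R)$, where $R=(I+M_a^\T M_a+M_b^\T M_b)^{-1}$. By the Cauchy--Binet formula, $\det S$ is a sum of squares of polynomials $P$ of degree at most $d$. Gaussian hypercontractivity gives $\|P\|_{L^4(\mathsf G)}\le3^{d/2}\|P\|_{L^2(\mathsf G)}$ for each of them \cite[Theorem 5.10]{Jan97}. By the triangle inequality, the density has $L^2(\mathsf G)$ norm at most $3^d$.

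Let $V=\nu(\xi)+\nu(\xi')$. The stacking bound of Lemma~\ref{lem:clip} gives $\tr B-\tr(BR)\le\tr(I-R)\le V$. Under $\mathsf G$, the variable $\tr(BR)-W^\T BW$ is distributed as $\sum_i\beta_i(1-\zeta_i^2)$, with $|\beta_i|\le1$ and $\sum_i\beta_i^2\le\|B\|_F^2$. For $|\beta|\le1$,
\[
\E\,\ee^{\beta(1-\zeta^2)/4}=\ee^{\beta/4}(1+\beta/2)^{-1/2}\le\ee^{\beta^2/4}.
\]
Hence $\E_{\mathsf G}\ee^{(Y-V)/4}\le1$, and the Cauchy--Schwarz inequality gives $\E\,\ee^{(Y-V)/8}\le3^d$. By \eqref{eq:nuexp} and Cauchy--Schwarz again, $\E\,\ee^{V/18}\le\ee^d$. Since $\frac Y{26}=\frac8{26}\cdot\frac{Y-V}8+\frac{18}{26}\cdot\frac V{18}$, H\"older's inequality completes the proof.
\end{proof}

\begin{thebibliography}{SMT+18}

\bibitem[AAV18]{AAV18} A. Asadi, E. Abbe, and S. Verd\'u. Chaining mutual information and tightening generalization bounds. In \emph{Advances in Neural Information Processing Systems}, 2018.

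\bibitem[AB07]{AB07} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[AW09]{AW09} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem[BY93]{BY93} Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Annals of Probability}, 21, 1993.

\bibitem[Dem88]{Dem88} J. Demmel. The probability that a numerical analysis problem is difficult. \emph{Mathematics of Computation}, 50, 1988.

\bibitem[EK95]{EK95} A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? \emph{Bulletin of the American Mathematical Society}, 32, 1995.

\bibitem[FLM25]{FLM25} M. Fernandez V, G. V. Livshyts, and S. Mui. On the smallest singular value of log-concave random matrices. arXiv:2508.17745, 2025.

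\bibitem[Jan97]{Jan97} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[JP22]{JP22} Y. Jedra and A. Proutiere. Finite-time identification of linear systems: Fundamental limits and optimal algorithms. \emph{IEEE Transactions on Automatic Control}, 2022.

\bibitem[Kan11]{Kan11} D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity}, 20, 2011.

\bibitem[KM15]{KM15} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015.

\bibitem[Mou22]{Mou22} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics}, 50, 2022.

\bibitem[MS87]{MS87} A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. \emph{Applied Mathematics and Computation}, 24, 1987.

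\bibitem[Nie21]{Nie21} Z. Nie. Matrix anti-concentration inequalities with applications. arXiv:2111.05553, 2021.

\bibitem[Oli16]{Oli16} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166, 2016.

\bibitem[PM13]{PM13} P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory}, 29, 2013.

\bibitem[RV09]{RV09} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \emph{Communications on Pure and Applied Mathematics}, 62, 2009.

\bibitem[SMT+18]{SMT18} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In \emph{Conference on Learning Theory}, 2018.

\bibitem[SR19]{SR19} T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. In \emph{International Conference on Machine Learning}, 2019.

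\bibitem[SST06]{SST06} A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 28, 2006.

\bibitem[TFS22]{TFS22} S. Tu, R. Frostig, and M. Soltanolkotabi. Learning from many trajectories. arXiv:2203.17193, 2022.

\bibitem[Zie22]{Zie22} I. Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv preprint, December 2022.

\bibitem[ZT26]{ZT26} Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

\bibitem[ZTL+23]{ZTL23} I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas. A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873, 2023.

\end{thebibliography}
\end{document}
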